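\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf Lossless Approximation and Thermal Noise \\ of Dissipative Systems with a Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether dissipative linear systems remain limits of lossless ones when they contain a switch that does no work. We treat one-port systems without a direct term. The answer is no: there are third-order systems, dissipative under every switching signal, that no lossless linear system approximates appreciably better than zero does. Under a continuity assumption on the impulse response, we show that lossless approximations exist if and only if the system stays dissipative when the position of the switch is a matrix, as in quantum mechanics. The same condition decides whether the sampled Johnson-Nyquist noise of the system can be produced in equilibrium by classical dynamics, linear or not. When it fails, and the sampling is fast enough, the noise costs free energy at a positive rate. For a switch with $m$ positions at temperature $T$, the supremum of this cost is $T\ln m$ per sampling period.
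\end{abstract}

\section{Introduction}

Macroscopic models lose energy, while the microscopic laws behind them do not. For linear time-invariant systems, Sandberg, Delvenne and Doyle \cite{SDD07} reconciled the two: under mild assumptions, the dissipative systems are precisely the limits of lossless ones on finite horizons. Thermal uncertainty in the lossless state then produces the noise required by the fluctuation-dissipation theorem. Multiport and time-reversible versions are given in \cite{SDD11}. The message is that microscopic physics imposes nothing on a linear one-port beyond the impossibility of extracting work from it.

Many devices also have a switch. Already the measurement device of \cite{SDD07} must be connected at some time and disconnected at another. Does the theorem survive? Suppose that no work can be extracted from a box, however its switch is operated. We look for a lossless box with a switch, built before the switching signal is known, that has nearly the same response.

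We show that there need not be one, and that the error can be essentially as large as the response itself (Theorem~\ref{thm:gap}). The simplest obstruction is Tsirelson's inequality \cite{Tsirelson80}, although all systems here are classical. We then find all obstructions. A system whose impulse response is suitably continuous has lossless approximations if and only if it is \emph{completely dissipative}, meaning dissipative also under matrix-valued switching (Theorem~\ref{thm:main}). This condition has a classical thermodynamic meaning. Among dissipative systems of this kind, it singles out those whose sampled thermal noise can be produced without free energy, even if nonlinear microscopic dynamics are allowed. We also find the exact worst-case cost (Theorem~\ref{thm:noise}). Throughout, the input and output are scalar, there is no direct term, and the switch has finitely many positions and does no work.

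Lossless models with switches or variable parameters appear in \cite{Escobar99,DS14}, where the energy function is part of the data. For one fixed switching signal, a passive system has a time-varying quadratic storage function \cite{MH24}. Under arbitrary switching, quadratic Lyapunov functions are known to be conservative \cite{DM99}, and more general storage functions are used \cite{HH09}. The closest mathematical work is in noncommutative function theory, where tests on matrices of all sizes characterize contractive realizations \cite{BMV18} and joint similarity to strict contractions \cite{SS25}. One step in our proof is a separation argument of that kind. In the foundations of quantum theory, Bell inequalities in time have been derived from time symmetry \cite{LP17}, and Landauer's principle \cite{Landauer61} has been applied to classical simulations of quantum measurements \cite{Cabello16}. We have not found the approximation question, or the three theorems above, in this literature.

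The paper is arranged as follows. Section~\ref{sec:def} defines the systems. Section~\ref{sec:quad} approximates those with a quadratic energy, and Section~\ref{sec:gap} gives dissipative systems that cannot be approximated. Section~\ref{sec:general} contains the characterization, and Section~\ref{sec:noise} treats noise and free energy. The theorems are proved in the appendices.

\section{Switched Lossless/Causal Linear Systems}
\label{sec:def}

The switch has positions $1,\ldots,m$. A \emph{schedule} $w=i_1^{t_1}\cdots i_k^{t_k}$ holds it in position $i_1$ for time $t_1$, then in $i_2$ for time $t_2$, and so on. We regard $w$ as a step function, of duration $|w|=t_1+\cdots+t_k$. The empty schedule is $\emptyset$. A \emph{switching signal} $\sigma$ is a step function on $[0,\infty)$ with finitely many jumps in bounded intervals, and $\sigma[s,t]$ is the schedule it follows from time $s$ to time $t$. We study systems
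\begin{equation}
 y(t)=\int_0^t g(\sigma[s,t])\,u(s)\,ds,
\label{eq:io}
\end{equation}
and identify a system with its impulse response $g$, a real function of schedules. It is \emph{dissipative} \cite{Willems72} if $\int_0^\tau yu\,dt\ge0$ for all $\tau$, all $\sigma$, and all continuous $u$. A system of order $n$ has the form
\begin{equation}
 \dot x=A_{\sigma(t)}x+Bu,\qquad y=Cx,\qquad x\in\mathbb R^n,
\label{eq:ss}
\end{equation}
so that $g(w)=C\Phi_wB$ with $\Phi_w\triangleq e^{A_{i_k}t_k}\cdots e^{A_{i_1}t_1}$.

\begin{definition}
The system (\ref{eq:ss}) is \emph{lossless/causal} if $C=B^T$ and every $A_i$ is skew-symmetric. We then write $J_i$ for $A_i$, and $U_w$ for the orthogonal matrix $\Phi_w$.
\end{definition}

The energy $\frac12x^Tx$ of such a system changes at the rate $yu$ whatever the switch does. For $m=1$ this is the class in \cite{SDD07}. The controllability required there is obtained by restricting to the span of the vectors $U_wB$, which does not change $g$.

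\begin{example}
\label{ex:meas}
Connect the measurement device of \cite{SDD07}, with gain $k_m>0$, to a lossless system $(J,B,B^T)$ through a switch. The mean response is given by (\ref{eq:ss}) with $A_1=J$, $A_2=J-k_mBB^T$, and $C=B^T$.
\end{example}

We measure errors on a horizon $\tau$ by
\begin{equation*}
 \|g\|_{2,\tau}\triangleq\sup_\sigma\Big(\int_0^\tau g(\sigma[0,t])^2dt\Big)^{1/2},\qquad
 \|g\|_{\infty,\tau}\triangleq\sup_{|w|\le\tau}|g(w)|.
\end{equation*}
The first norm reduces to that of \cite{SDD07} when $m=1$, and $\|g\|_{2,\tau}\le\sqrt\tau\|g\|_{\infty,\tau}$.

We also need a notion of continuity. Let $\theta_w(t)\in\mathbb R^m$ list the times that $w$ spends in each position up to time $\min(t,|w|)$, and put
\begin{equation*}
 \rho(w,w')\triangleq\sup_{t\ge0}\|\theta_w(t)-\theta_{w'}(t)\|_1 .
\end{equation*}

\begin{definition}
The system $g$ is \emph{regular} if, for every $\tau$, it is uniformly continuous with respect to $\rho$ on the schedules of duration at most $\tau$.
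\end{definition}

For $m=1$ this just says that $g$ is continuous. Every system (\ref{eq:ss}) is regular. Indeed, set the generator to zero after a schedule ends, let $\Phi(s)$ be the transition matrix of $w$ from $0$ to $s$, and let $\Psi(s)$ be that of $w'$ from $s$ to $\tau$. Then $\Phi_w-\Phi_{w'}=\int_0^\tau\Psi\dot D\Phi\,ds$ with $D=\sum_i(\theta_{w,i}-\theta_{w',i})A_i$, and integration by parts bounds this by a constant times $\rho(w,w')$. Regularity is therefore necessary for lossless approximation in $\|\cdot\|_{\infty,\tau}$ on every horizon.

\section{Lossless/Causal Approximations of Systems with Quadratic Energy}
\label{sec:quad}

We begin with systems such as Example~\ref{ex:meas}, in which one quadratic energy serves all positions. The construction is a Fourier-series version of an identity of An, Liu and Lin \cite{ALL23}. Its error does not depend on how fast the switch is moved.

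\begin{proposition}
\label{prop:quad}
Let $g$ be given by (\ref{eq:ss}) with $C=B^T$ and $A_i=S_i-R_i$, where $S_i=-S_i^T$, $R_i=R_i^T$, and $0\preceq R_i\preceq rI$ for some $r>0$. For all $\tau>0$ and $N\ge1$ there is a lossless/causal system $g_N$ of order $n(2N+1)$ with
\begin{equation*}
 \|g-g_N\|_{\infty,\tau}\le\frac{4r\tau}{\pi^2N}|B|^2 .
\end{equation*}
\end{proposition}
\begin{proof}
Put $\ell=r\tau$ and $\omega_0=\pi/\ell$. The Fourier series of $e^{-|t|}$ on $[-\ell,\ell]$ gives
\begin{equation}
 e^{-t}=\sum_{l\in\mathbb Z}p_le^{jl\omega_0t}\quad(0\le t\le\ell),\qquad
 p_l=\frac{1-(-1)^le^{-\ell}}{\ell(1+l^2\omega_0^2)}>0 .
\label{eq:fourier}
\end{equation}
Fix $w$ with $|w|\le\tau$. Let $F(\zeta)$ be $B^T\Phi_wB$ computed with $S_i+\zeta R_i$ in place of $A_i$. Define $F_M(\zeta)$ by replacing each factor $e^{(S_i+\zeta R_i)t}$ with $(e^{S_it/M}e^{\zeta R_it/M})^M$. By the Lie product formula, $F_M\to F$ pointwise.

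Diagonalizing the $R_i$ shows that $F_M$ is a finite linear combination of functions $e^{\zeta t}$ with $0\le t\le\ell$. So (\ref{eq:fourier}) yields $F_M(-1)=\sum_lp_lF_M(jl\omega_0)$. For imaginary $\zeta$ all factors are unitary, so $|F_M(\zeta)|\le|B|^2$. By dominated convergence,
\begin{equation*}
 g(w)=F(-1)=\sum_{l\in\mathbb Z}p_lF(jl\omega_0).
\end{equation*}
Let $\Omega$ be real and skew-symmetric with the simple eigenvalues $jl\omega_0$, $|l|\le N$. Let $\beta$ be a real vector whose component in the $l$-th eigenspace has squared length $p_l$. The lossless/causal system with $J_i=S_i\otimes I+R_i\otimes\Omega$ and input vector $B\otimes\beta$ has $g_N(w)=\sum_{|l|\le N}p_lF(jl\omega_0)$. Finally, $\sum_{|l|>N}p_l\le4\ell/(\pi^2N)$.
\end{proof}

\section{Dissipative Systems without Lossless/Causal Approximations}
\label{sec:gap}

Imagine an inductor-capacitor circuit whose current is kept when the switch moves up, and reversed when it moves down. Neither move changes the energy. To obtain this behavior from a model of the form (\ref{eq:ss}), we use one current $q_b$ for each position, and let the idle currents track the active one up to a sign. Put $H_{ba}=1$ for $b\ge a$ and $H_{ba}=-1$ for $b<a$. For $\kappa>0$, let $g_\kappa$ be the system of order $m+1$ given by
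\begin{equation}
\begin{aligned}
 \dot v&=-\frac{v}{2\kappa}-q_\sigma+u, & y&=v,\\
 \dot q_b&=H_{b\sigma}v-\kappa(q_b-H_{b\sigma}q_\sigma), & b&=1,\ldots,m.
\end{aligned}
\label{eq:ratchet}
\end{equation}
Let $\varphi(w)$ be the final value of a phase that starts at zero, grows at unit rate during $w$, and changes sign whenever the switch moves down.

\begin{proposition}
\label{prop:ratchet}
The system $g_\kappa$ is dissipative, and $|g_\kappa(w)|\le g_\kappa(\emptyset)=1$. For every schedule $w$, we have $g_\kappa(w)\to\cos\varphi(w)$ as $\kappa\to\infty$.
\end{proposition}
\begin{proof}
Let $V=\frac12(v^2+\max_bq_b^2)$. At almost every time, $\dot V$ can be computed using a maximizing index $b$. Put $p=H_{b\sigma}q_b$ and $e=p-q_\sigma$. Since $p^2\ge q_\sigma^2$, we have $pe\ge e^2/2$. Thus
\begin{equation*}
 \dot V=yu-\frac{v^2}{2\kappa}+ve-\kappa pe\le yu-\frac{(v-\kappa e)^2}{2\kappa}\le yu .
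\end{equation*}
This proves dissipativity. It also shows that the free trajectory from $v=1$, $q=0$ has all its coordinates in $[-1,1]$.

While the switch rests in position $a$, the pair $(v,q_a)$ is an oscillator with damping $1/(2\kappa)$, and $q_b-H_{ba}q_a$ decays as $e^{-\kappa t}$. When the switch next moves to $b$, we therefore have $q_b=H_{ba}q_a+o(1)$. Induction on the number of moves gives $(v,q_\sigma)\to(\cos\varphi,\sin\varphi)$.
\end{proof}

One move of a two-position switch exposes this system. If $g$ is lossless/causal, then $g(a^sb^t)$ is the inner product of $\xi_a=e^{J_as}B$ and $e^{-J_bt}B$, which both have length $|B|$. Hence
\begin{equation}
 \Big|\sum_{a,b=1}^2H_{ba}\,g(a^sb^t)\Big|\le|B|\big(|\xi_1-\xi_2|+|\xi_1+\xi_2|\big)\le2\sqrt2\,g(\emptyset).
\label{eq:tsirelson}
\end{equation}
This is Tsirelson's inequality \cite{Tsirelson80}, with the positions before and after the move as the two measurement settings. For $s=t=\pi/2$ we have $g_\kappa(a^sb^t)\to-H_{ba}$. The left side then tends to $4$, the value for a Popescu-Rohrlich box \cite{PR94}. Repeating the test amplifies the discrepancy, much as for XOR games \cite{CSUU08}, and gives the following result.

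\begin{theorem}
\label{thm:gap}
Let $m=2$. For all $\delta>0$ and $\tau>0$ there is a dissipative system $g$ of order three, with $|g|\le1$, such that every lossless/causal system $\tilde g$, of any order, satisfies
\begin{equation*}
 \|g-\tilde g\|_{2,\tau}\ge(1-\delta)\sqrt\tau .
\end{equation*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

The constant cannot be improved, since $\tilde g=0$ has error at most $\sqrt\tau$.

\section{Lossless/Causal Approximations of General Switched Systems}
\label{sec:general}

\subsection{Complete dissipativity}

Inequality (\ref{eq:tsirelson}) suggests that we treat the position of the switch as a quantum observable. A \emph{matrix switching signal} of size $d$ is a right-continuous step function $E(t)=(E_1(t),\ldots,E_m(t))$ whose entries are orthogonal projections on $\mathbb R^d$ with sum $I$. For $s<t$, choose $s=t_0<\cdots<t_k=t$ so that $E$ is constant on each $[t_{l-1},t_l)$, and put
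\begin{equation*}
 g_E(t,s)\triangleq\sum_{i_1,\ldots,i_k}g\big(i_1^{t_1-t_0}\cdots i_k^{t_k-t_{k-1}}\big)\,E_{i_k}(t_{k-1})\cdots E_{i_1}(t_0).
\end{equation*}
Put also $g_E(t,t)=g(\emptyset)I$. Refining the partition changes nothing, since the projections at any one time are mutually orthogonal. For the system (\ref{eq:ss}), $g_E$ is the impulse response of
\begin{equation}
 \dot x=\sum_i\big(A_i\otimes E_i(t)\big)x+(B\otimes I)u,\qquad y=(C\otimes I)x .
\label{eq:lift}
\end{equation}

\begin{definition}[Complete dissipativity]
A regular system $g$ is \emph{$d$-dissipative} if
\begin{equation}
 \int_0^\tau\!\!\int_0^tu(t)^Tg_E(t,s)u(s)\,ds\,dt\ge0
\label{eq:cd}
\end{equation}
for all $\tau$, all $E$ of size $d$, and all continuous $u$ with values in $\mathbb R^d$. It is \emph{completely dissipative} if this holds for every $d$.
\end{definition}

The case $d=1$ is ordinary dissipativity. If the projections at different times commute, (\ref{eq:cd}) adds up $d$ ordinary experiments. Only noncommuting projections give new conditions. Each of these is still a linear inequality among responses that can be measured with an ordinary switch.

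It is enough to use impulses. Given a period $h>0$ and a word $a=a_1\cdots a_k$ of positions, write $\#a=k$ and $f(a)\triangleq g(a_1^h\cdots a_k^h)$. A \emph{clocked experiment} of size $d$ applies impulses $u_0,\ldots,u_K\in\mathbb R^d$ at the times $0,h,\ldots,Kh$, and uses constant projections $E_{k,i}$ on $[(k-1)h,kh)$. Its work is
\begin{equation}
 W=\frac{f(\emptyset)}2\sum_k|u_k|^2+\sum_{l<k}\ \sum_{a_{l+1},\ldots,a_k}f(a_{l+1}\cdots a_k)\,u_k^TE_{k,a_k}\cdots E_{l+1,a_{l+1}}u_l .
\label{eq:work}
\end{equation}

\begin{proposition}
\label{prop:clock}
Let $g$ be regular. If it is $d$-dissipative, then $W\ge0$ in every clocked experiment of size $d$. If it is not, then for every sufficiently small $h$ some such experiment has $W<0$.
\end{proposition}
\begin{proof}
Divide $[0,\tau]$ into $K$ intervals, with $E_i(t)=E_{k,i}$ on the $k$-th. Let $\sigma_a$ take the value $a_k$ there. Since $\sum_iE_{k,i}=I$,
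\begin{equation}
 g_E(t,s)=\sum_{\#a=K}g(\sigma_a[s,t])\,E_{K,a_K}\cdots E_{1,a_1}.
\label{eq:paths}
\end{equation}
So $g_E$, extended by $g_E(s,t)=g_E(t,s)^T$, is a continuous kernel, and the integral in (\ref{eq:cd}) is half its quadratic form. This form is nonnegative on continuous inputs if and only if it is nonnegative on finite impulse trains: use narrow bumps in one direction and Riemann sums in the other. The first claim follows.

For the second, take an impulse train with negative work and add zero impulses at the jumps of $E$. The work is continuous in the gaps between impulses. For small $h$ we may thus round the gaps up to multiples of $h$, and fill in with zero impulses.
\end{proof}

In particular, two scalar impulses show that $|f(a)|\le g(\emptyset)$ if $g$ is regular and dissipative. By continuity, $|g(w)|\le g(\emptyset)$ for all $w$.

\subsection{The approximation theorem}

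\begin{theorem}
\label{thm:main}
For a regular system $g$, the following are equivalent.
\begin{enumerate}
\item[(a)] $g$ is completely dissipative.
\item[(b)] For all $\epsilon,\tau>0$ there is a lossless/causal $\tilde g$ with $\|g-\tilde g\|_{2,\tau}\le\epsilon$.
\item[(c)] For all $\epsilon,\tau>0$ there is a lossless/causal $\tilde g$ with $\|g-\tilde g\|_{\infty,\tau}\le\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

No state-space model and no decay of $g$ are assumed. When $m=1$ the only projection is $I$, so complete dissipativity is dissipativity, and we recover \cite[Theorem~1]{SDD07}.

\subsection{Systems of finite order}

For finite order, the condition becomes a linear matrix inequality. Call (\ref{eq:ss}) \emph{minimal} if the vectors $\Phi_wB$ span $\mathbb R^n$, and so do the vectors $(C\Phi_w)^T$.

\begin{proposition}
\label{prop:lmi}
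A minimal system (\ref{eq:ss}) is completely dissipative if and only if there is $P\succ0$ with
\begin{equation}
 PB=C^T,\qquad A_i^TP+PA_i\preceq0,\quad i=1,\ldots,m .
\label{eq:lmi}
\end{equation}
\end{proposition}
\begin{proof}
Given $P$, apply Proposition~\ref{prop:quad} in the coordinates $P^{1/2}x$, and then Theorem~\ref{thm:main}.

Conversely, Theorem~\ref{thm:main} gives lossless/causal systems with $B_k^TU^{(k)}_wB_k\to g(w)$ for every $w$. In particular, $|B_k|$ is bounded. For a finitely supported real function $\xi$ of schedules, put
\begin{equation*}
 L\xi=\sum_w\xi_w\Phi_wB,\qquad\psi(\xi)=\lim_k\Big|\sum_w\xi_wU_w^{(k)}B_k\Big|^2,
\end{equation*}
with the limit taken along a fixed free ultrafilter. The map $L$ is onto and $\psi$ is a nonnegative quadratic form. Hence the quotient $V(x)=\inf\{\psi(\xi):L\xi=x\}$ equals $x^TPx$ for some $P\succeq0$.

Appending $w'$ to every schedule in $\xi$ preserves $\psi(\xi)$ and multiplies $L\xi$ by $\Phi_{w'}$. So $V(\Phi_{w'}x)\le V(x)$, which gives the inequalities in (\ref{eq:lmi}). Adding $s$ to $\xi_\emptyset$ adds $sB$ to $L\xi$ and $2sCL\xi+s^2CB$ to $\psi(\xi)$. So $V(x+sB)=V(x)+2sCx+s^2CB$, which gives $PB=C^T$. If $Px=0$, then $P\Phi_wx=0$ and thus $C\Phi_wx=0$ for all $w$. Minimality gives $x=0$.
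\end{proof}

A common quadratic storage function is usually seen as a convenient but conservative certificate. By Proposition~\ref{prop:lmi}, it is exactly what a minimal model needs in order to have a lossless origin. The proposition also shows that matrices of all sizes are needed in Theorem~\ref{thm:main}, if $m$ is unrestricted.

\begin{proposition}
Let $m>9d$ be a power of two. There is a system of order $m+1$ that is $d$-dissipative but not completely dissipative.
\end{proposition}
\begin{proof}
Let $M$ be an $m\times m$ Hadamard matrix with rows $c_b^T$, let $e_a$ be the unit vectors of $\mathbb R^m$, and take
\begin{equation*}
 \dot v=-\sqrt d\,v-c_\sigma^Tz+u,\qquad\dot z=-z+e_\sigma v,\qquad y=v .
\end{equation*}
Eliminating $z$ from (\ref{eq:lift}) gives
\begin{equation*}
 u(t)=\dot v(t)+\sqrt d\,v(t)+\int_0^te^{-(t-s)}\sum_{a,b}M_{ba}E_b(t)E_a(s)\,v(s)\,ds .
\end{equation*}
The matrices $E_b(t)E_a(s)$ are orthogonal in the trace inner product and add up to $I$. Their signed sum therefore has Frobenius norm $\sqrt d$. The integral operator thus has $L_2$ gain at most $\sqrt d$, and $\int_0^\tau v^Tu\,dt\ge\frac12|v(\tau)|^2\ge0$.

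The realization is minimal since $M$ is invertible. A solution of (\ref{eq:lmi}) must have the form $P=\mathrm{diag}(1,Y)$, with $(Ye_a-c_a)^TY^{-1}(Ye_a-c_a)\le4\sqrt d$ for every $a$. Averaging over $a$ and using $M^TM=mI$, we get $\mathrm{Tr}(Y/m+Y^{-1})\le4\sqrt d+2$. But the left side is at least $2\sqrt m>6\sqrt d$.
\end{proof}

\section{Fluctuation-Dissipation and Free Energy}
\label{sec:noise}

Let $g$ be regular and dissipative, and let $T>0$ be a temperature, with Boltzmann's constant set to one. The fluctuation-dissipation theorem assigns to $g$ a centered Gaussian output noise with covariance $Tg(\sigma[s,t])$ for $s\le t$. By dissipativity this is a valid covariance for every $\sigma$. With this noise added to (\ref{eq:io}), the work done by a given input is Gaussian, with variance $2T$ times its mean. So Jarzynski's equality \cite{Jarzynski97} holds as well. We now ask whether a microscopic system can produce the noise.

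We sample at the times $0,h,\ldots,Kh$, and move the switch only at these times.

\begin{definition}[Cost of noise]
A \emph{microscopic model} consists of a probability space $(\mathcal X,\mu)$, $\mu$-preserving maps $\phi_{k,i}$ of $\mathcal X$, a measurable function $y:\mathcal X\to\mathbb R$, and an initial distribution $\nu$. Let $x_0$ have law $\nu$, and put $x_k=\phi_{k,a_k}(x_{k-1})$. The model \emph{produces the noise} of $g$ if, for every word $a_1\cdots a_K$, the vector $(y(x_0),\ldots,y(x_K))$ is centered Gaussian with
\begin{equation*}
 \mathbf E\,y(x_k)y(x_l)=Tf(a_{l+1}\cdots a_k),\qquad l\le k .
\end{equation*}
The \emph{cost} $F_K(g,h)$ is the infimum of $T\,D(\nu\|\mu)$ over such models, where $D$ is relative entropy.
\end{definition}

The case to keep in mind is that $\mu$ is a Gibbs distribution, and the dynamics conserve energy and phase volume in every position. Then $T\,D(\nu\|\mu)$ is the free energy stored initially, in excess of its equilibrium value. The model may be nonlinear and time-varying, and may contain batteries and memories.

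\begin{theorem}
\label{thm:noise}
Let $g$ be regular and dissipative, with $m\ge2$ positions.
\begin{enumerate}
\item[(i)] If $g$ is completely dissipative, then $F_K(g,h)=0$ for all $K$ and $h$, and this is attained with $\nu=\mu$.
\item[(ii)] Otherwise, $\liminf_{K\to\infty}F_K(g,h)/K>0$ for every sufficiently small $h$.
\item[(iii)] In all cases, $F_K(g,h)\le(K-1)T\ln m$.
\end{enumerate}
The last bound is sharp. For all $\delta,h>0$ there is a dissipative system of order $m+1$ whose cost is at least $(1-\delta)(K-1)T\ln m$ for every $K\ge1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

\begin{remark}
The amount $T\ln m$ is Landauer's price \cite{Landauer61} for a blank memory cell that can hold one position. The proof shows why (\ref{eq:ratchet}) must pay nearly all of it when $\kappa$ is large. To tell a move up from a move down, the box has to remember where the switch was, and dynamics that preserve $\mu$ cannot forget this for free.
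\end{remark}

\section{Conclusions}

Once a system has a switch, dissipativity no longer guarantees lossless approximations. For regular one-port systems, the condition that replaces it is dissipativity under matrix-valued switching. For minimal models of finite order, this is the existence of a common quadratic storage function. A regular dissipative system that fails the condition yields no work in any experiment with an ordinary switch, and yet its finely sampled thermal noise requires a supply of free energy. We found the worst-case rate of this supply. A formula for the rate of a given system remains open.

\appendix

\section{Proof of Theorem~\ref{thm:gap}}
\label{app:gap}

Multiplying all $A_i$ by a positive constant rescales time. This preserves dissipativity, losslessness, the bound $|g|\le1$, and the ratio of the error to the square root of the correspondingly rescaled horizon. It is therefore enough to prove the claim for some $g_\kappa$ on some horizon $\tau_0$.

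Fix $0<\alpha<\pi/8$, $L>0$, and an integer $K\ge1$. Put $\tau_0=L+\pi+2\alpha$, and write $\|\cdot\|$ for the norm $\|\cdot\|_{2,\tau_0}$ of a system. Let $z$ be the periodic signal $1^\alpha2^\alpha1^\alpha2^\alpha\cdots$. For $a\in\{1,2\}^K$, $s\in[0,\alpha]$ and $t\in[0,L]$, define
\begin{align*}
 w(a,s,t)&\triangleq1^{s+\pi/2}\,a_1^{\alpha/K}\cdots a_K^{\alpha/K}\,1^{\pi/2}\,z[0,t],\\
 \chi(a)&\triangleq H_{1a_K}H_{a_Ka_{K-1}}\cdots H_{a_2a_1}H_{a_11}.
\end{align*}
In (\ref{eq:ratchet}), this schedule moves the energy into the inductor, multiplies the current by $\chi(a)$, moves the energy back, and holds it there. We test systems with the functional
\begin{equation*}
 \Lambda(g)\triangleq-\frac{2^{-K}}{\alpha L}\sum_a\chi(a)\int_0^\alpha\!\!\int_0^Lg(w(a,s,t))\,dt\,ds .
\end{equation*}
By the Cauchy-Schwarz inequality in $t$, $|\Lambda(g)|\le\|g\|/\sqrt L$.

First consider $g_\kappa$. Advances and sign changes of the phase are isometries of the circle. Omitting the advance $s$ and the $K$ advances $\alpha/K$ thus changes $\varphi(w(a,s,t))$ by at most $2\alpha$. With these omitted, the phase at the start of $z$ is $\pi$ if $\chi(a)=1$, and $0$ otherwise. Both points are fixed by a sign change. During $z$, the offset from this point grows from $0$ to $2\alpha$, jumps to $-2\alpha$, returns to $0$, and repeats. Hence $-\chi(a)\cos\varphi(w(a,s,t))\ge\cos4\alpha$. Proposition~\ref{prop:ratchet} and dominated convergence give
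\begin{equation}
 \lim_{\kappa\to\infty}\Lambda(g_\kappa)\ge\cos4\alpha .
\label{eq:big}
\end{equation}

Next let $\tilde g$ be lossless/causal, and put $U_i=e^{J_i\alpha/K}$. Then
\begin{equation*}
 \Lambda(\tilde g)=-b_{\rm out}^Te^{J_1\pi/2}Me^{J_1\pi/2}b_{\rm in},\qquad M=2^{-K}\sum_a\chi(a)U_{a_K}\cdots U_{a_1},
\end{equation*}
where $b_{\rm in}=\frac1\alpha\int_0^\alpha e^{J_1s}B\,ds$ and $b_{\rm out}=\frac1L\int_0^LU_{z[0,t]}^TB\,dt$. The matrix $2^KM$ is the upper left block of
\begin{equation*}
 \big((H\otimes I)\,\mathrm{diag}(U_1,U_2)\big)^K(H\otimes I).
\end{equation*}
Since $H/\sqrt2$ is orthogonal, $M$ has operator norm at most $2^{(1-K)/2}$. Moreover,
\begin{equation*}
 |b_{\rm out}|^2=\frac2{L^2}\int_0^L\!\!\int_s^L\tilde g(z[s,t])\,dt\,ds\le\frac{2\|\tilde g\|}{\sqrt L},
\end{equation*}
and in the same way $|b_{\rm in}|^2\le2\|\tilde g\|/\sqrt\alpha$. Thus $|\Lambda(\tilde g)|\le2^{(3-K)/2}(\alpha L)^{-1/4}\|\tilde g\|$.

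If $\|\tilde g\|>2\sqrt{\tau_0}$, then $\|g_\kappa-\tilde g\|>\sqrt{\tau_0}$ and we are done. Otherwise
\begin{equation*}
 \frac{\|g_\kappa-\tilde g\|}{\sqrt{\tau_0}}\ge\sqrt{\frac L{\tau_0}}\Big(\Lambda(g_\kappa)-2^{(5-K)/2}(\alpha L)^{-1/4}\sqrt{\tau_0}\Big).
\end{equation*}
Choose $\alpha$ small and $L$ large, then $K$ large, and finally $\kappa$ large. By (\ref{eq:big}), the right side then exceeds $1-\delta$. None of these choices depends on $\tilde g$. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Clearly (c) implies (b). For a lossless/causal system, the matrix $\sum_iJ_i\otimes E_i(t)$ in (\ref{eq:lift}) is skew-symmetric, so the integral in (\ref{eq:cd}) equals $\frac12|x(\tau)|^2\ge0$. By (\ref{eq:paths}) and the Cauchy-Schwarz inequality in $t$, this integral is continuous in $g$ for the norm $\|\cdot\|_{2,\tau}$, when $E$ and $u$ are fixed. Hence (b) implies (a).

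Assume (a). We first fit the sampled response with contractions, and then return to continuous time.

\subsubsection*{Contractions}

Fix $h>0$ and an integer $K\ge2$. We claim that there are matrices $Q_1,\ldots,Q_m$ of norm at most one, and a vector $b$, such that for every word $a=a_1\cdots a_k$,
\begin{equation}
 \big|b^TQ_{a_k}\cdots Q_{a_1}b-f(a)\big|\le\frac{1+k\,g(\emptyset)}K .
\label{eq:contr}
\end{equation}

Let $\mathcal H$ be the Euclidean space with an orthonormal basis $e_a$ indexed by the words with $\#a<K$, and put $e=e_\emptyset$. Define $N_ie_a=e_{ai}$ if $\#a<K-1$, and $N_ie_a=0$ otherwise. Put
\begin{equation*}
 c\triangleq\sum_a\Big(1-\frac{\#a}K\Big)f(a)e_a,\qquad
 \mathcal P\triangleq\{P=P^T:N_i^TPN_i\preceq P\text{ for all }i\}.
\end{equation*}
Every $P\in\mathcal P$ is positive semidefinite, since $N_1^K=0$.

We show that $c$ lies in the closure of the convex cone $\{Pe:P\in\mathcal P\}$. If not, there is a vector $\lambda$ with $\lambda^Tc<0$ and $\lambda^TPe\ge0$ for all $P\in\mathcal P$. The semidefinite program of minimizing $2\lambda^TPe$ over $\mathcal P$ then has value zero. It is strictly feasible, at $P=\mathrm{diag}(2^{-\#a})$. By Slater's theorem its dual has a solution, so there are $Z_i\succeq0$ with
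\begin{equation*}
 \lambda e^T+e\lambda^T=\sum_i\big(Z_i-N_iZ_iN_i^T\big).
\end{equation*}

We turn the $Z_i$ into an experiment by purification, as in \cite{HJW93}. Let $X=[\,Z_1^{1/2}\ \cdots\ Z_m^{1/2}\,]$, which has $d=m\dim\mathcal H$ columns. Let $E_i$ project $\mathbb R^d$ on its $i$-th block, and put $Y=\sum_iN_iXE_i$. Then
\begin{equation}
 \lambda e^T+e\lambda^T=XX^T-YY^T,\qquad Y^Te=0 .
\label{eq:dual}
\end{equation}
Multiplying on both sides by $\Pi=I-ee^T$ gives $(\Pi X)(\Pi X)^T=YY^T$. Hence $\Pi X=YR^T$ for an orthogonal $d\times d$ matrix $R$. It follows that $X^Te_{ai}=RY^Te_{ai}=RE_iX^Te_a$ whenever $\#a<K-1$. Put $u=X^Te$. Applying (\ref{eq:dual}) to $e$ gives $\lambda+\lambda_\emptyset e=Xu$. Therefore
\begin{equation*}
 \lambda_\emptyset=\tfrac12|u|^2,\qquad\lambda_{a_1\cdots a_p}=u^TRE_{a_p}\cdots RE_{a_1}u\quad(0<p<K).
\end{equation*}

Consider the clocked experiment with the $K$ impulses $u_k=R^{-k}u$, $0\le k<K$, and the projections $E_{k,i}=R^{1-k}E_iR^{k-1}$. If $k-l=p>0$, then
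\begin{equation*}
 u_k^TE_{k,a_p}\cdots E_{l+1,a_1}u_l=\lambda_{a_1\cdots a_p}.
\end{equation*}
There are $K-p$ such pairs $(l,k)$. So (\ref{eq:work}) gives $W=K\lambda^Tc<0$, which contradicts Proposition~\ref{prop:clock}.

We can thus choose $P\in\mathcal P$ with $|Pe-c|\le1/K$. Give $\mathcal H/\ker P$ the inner product defined by $P$, and use orthonormal coordinates. The $N_i$ induce contractions $Q_i$ on this space. Let $b$ be the class of $e$. Then $b^TQ_{a_k}\cdots Q_{a_1}b$ equals $e_a^TPe$ if $k<K$, and zero otherwise. Since $|f|\le g(\emptyset)$, this proves (\ref{eq:contr}).

\subsubsection*{Continuous time}

Let $g_{h,K}$ be the system (\ref{eq:ss}) with $A_i=(Q_i-I)/h$ and $B=C^T=b$. Since $A_i+A_i^T\preceq0$, Proposition~\ref{prop:quad} applies to it. It remains to make $\|g-g_{h,K}\|_{\infty,\tau}$ small.

Fix $w$ with $|w|\le\tau$. Read its positions at the points of a Poisson process of rate $1/h$ on $[0,|w|)$. This gives a random word $a_1\cdots a_k$ with $\mathbf Ek\le\tau/h$, and a random schedule $w_h=a_1^h\cdots a_k^h$. From $e^{A_it}=e^{-t/h}\sum_p(t/h)^pQ_i^p/p!$ and independence on disjoint intervals, we get $g_{h,K}(w)=\mathbf E\,b^TQ_{a_k}\cdots Q_{a_1}b$. By (\ref{eq:contr}),
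\begin{equation}
 |g_{h,K}(w)-\mathbf Eg(w_h)|\le\frac{1+g(\emptyset)\tau/h}K .
\label{eq:poisson}
\end{equation}

Let $n_i(s)$ count the points up to time $s$ at which $w$ is in position $i$, and put $n=\sum_in_i$. The process $hn_i(s)-\theta_{w,i}(s)$ is a martingale with variance $h\theta_{w,i}(s)$. By Doob's inequality,
\begin{equation*}
 \Delta\triangleq\sum_i\sup_{s\le|w|}|hn_i(s)-\theta_{w,i}(s)|\quad\text{satisfies}\quad\mathbf E\Delta\le2\sqrt{mh\tau}.
\end{equation*}
For $s\le|w|$ we have $\theta_{w_h,i}(hn(s))=hn_i(s)$ and $|hn(s)-s|\le\Delta$. As $\theta_{w_h}$ is $1$-Lipschitz, $\|\theta_{w_h}(s)-\theta_w(s)\|_1\le2\Delta$. The same bound holds for $s>|w|$, because $|w_h|\le|w|+\Delta$ and the final values of $\theta_{w_h}$ and $\theta_w$ differ by at most $\Delta$. Hence $\mathbf E\rho(w,w_h)\le4\sqrt{mh\tau}$.

Now $g$ is bounded, and uniformly continuous on schedules of duration at most $\tau+1$. By Markov's inequality, $\mathbf Eg(w_h)\to g(w)$ as $h\to0$, uniformly for $|w|\le\tau$. Choose $h$ small, then $K$ large in (\ref{eq:poisson}), and then $N$ large in Proposition~\ref{prop:quad}. This gives (c). \qed

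\section{Proof of Theorem~\ref{thm:noise}}
\label{app:noise}

\subsubsection*{Upper bounds}

For (i), take lossless/causal systems that converge to $g$ in $\|\cdot\|_{\infty,Kh}$. In each of them put $U_i=e^{J_ih}$, and let $\mathcal V_p$ be the span of the vectors $U_{a_k}\cdots U_{a_1}B$ with $k\le p$. Each $U_i$ maps $\mathcal V_{K-1}$ isometrically into $\mathcal V_K$, and this restriction extends to an orthogonal map of $\mathcal V_K$. Since $\dim\mathcal V_K\le n_0=\sum_{k=0}^Km^k$, we may take all these maps to act on $\mathbb R^{n_0}$. The numbers $|B|^2$ converge to $g(\emptyset)$. By compactness, there are orthogonal $U_i$ and a vector $B$ with $B^TU_{a_k}\cdots U_{a_1}B=f(a)$ for all words of length $k\le K$. Take $\nu=\mu=\mathcal N(0,TI)$, $\phi_{k,i}=U_i$, and $y(x)=B^Tx$.

For (iii), we choose vectors $b(a)\in\mathbb R^{K+1}$ for $\#a\le K$, by induction on $\#a$, such that
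\begin{equation*}
 b(a_1\cdots a_k)^Tb(a_1\cdots a_l)=f(a_{l+1}\cdots a_k),\qquad0\le l\le k .
\end{equation*}
Each step is possible. Along one word the prescribed Gram matrix is positive semidefinite, by Proposition~\ref{prop:clock} with $d=1$, and a Gram matrix determines its vectors up to an orthogonal map. All $b(a)$ have the same length, so there are orthogonal $O(a)$ with $O(a)^Tb(\emptyset)=b(a)$ and $O(\emptyset)=I$.

Identify positions with residues modulo $m$. Let the state be $(\xi,r)\in\mathbb R^{K+1}\times\mathbb Z_m^{K-1}$, with $y=b(\emptyset)^T\xi$. Let $\mu$ be the product of $\mathcal N(0,TI)$ and the uniform distribution. The map $\phi_{k,i}$ multiplies $\xi$ by $O(r_1\cdots r_{k-1}i)\,O(r_1\cdots r_{k-1})^T$, and adds $i$ to $r_k$ if $k<K$. It preserves $\mu$. Let $\nu$ be $\mu$ conditioned on $r=0$. Then $y(x_k)=b(a_1\cdots a_k)^T\xi_0$, so the model produces the noise, and $D(\nu\|\mu)=(K-1)\ln m$.

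\subsubsection*{An entropy balance}

Both lower bounds use a balance of the kind found in \cite{Still12}. Take any model that produces the noise. Draw the positions $a_k$ uniformly, independently of each other and of $x_0$. Let $\nu_k$ be the law of $x_k$, and let $\nu_{k,i}$ be the image of $\nu_{k-1}$ under $\phi_{k,i}$. Then $\nu_k=\frac1m\sum_i\nu_{k,i}$, and the mutual information between $a_k$ and $x_k$ is $I_k=\frac1m\sum_iD(\nu_{k,i}\|\nu_k)$. Since $\phi_{k,i}$ preserves $\mu$, the data-processing inequality gives
\begin{equation*}
 D(\nu_{k-1}\|\mu)\ge\frac1m\sum_iD(\nu_{k,i}\|\mu)=D(\nu_k\|\mu)+I_k .
\end{equation*}
Consequently,
\begin{equation}
 D(\nu\|\mu)\ge I_1+\cdots+I_K .
\label{eq:balance}
\end{equation}
We also use the following fact. If $x$ has law $\nu_l$ and $a_{l+1},\ldots,a_k$ are fixed, then
\begin{equation}
 \big(y(x),\ y(\phi_{k,a_k}\circ\cdots\circ\phi_{l+1,a_{l+1}}(x))\big)
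\label{eq:pair}
\end{equation}
is centered Gaussian, with variances $Tf(\emptyset)$ and covariance $Tf(a_{l+1}\cdots a_k)$. Indeed, this holds given any values of $a_1,\ldots,a_l$.

\subsubsection*{Positive rate}

For (ii), let $h$ be so small that Proposition~\ref{prop:clock} gives a clocked experiment with $W<0$. Denote its impulses by $u_0,\ldots,u_{K_0}$. Let $\bar y$ be $y$ clipped to $[-M,M]$. Let $\bar f(a_{l+1}\cdots a_k)$ be the expected product of the two entries of (\ref{eq:pair}) after clipping. It does not depend on the model, and $\bar f\to Tf$ as $M\to\infty$. Let $\bar W$ be (\ref{eq:work}) with $\bar f$ in place of $f$, and fix $M$ so that $\bar W<0$.

Consider any $K_0$ consecutive steps of the model, and renumber them $1,\ldots,K_0$. Define functions from $\mathcal X$ to $\mathbb R^d$ backwards in time by
\begin{equation*}
 \zeta_{K_0}=0,\qquad\xi_k=\zeta_k+\bar y\,u_k,\qquad\zeta_{k-1}=\sum_iE_{k,i}\,\xi_k\circ\phi_{k,i}.
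\end{equation*}
They satisfy $|\xi_k|^2\le C_0$, for a constant $C_0$ that depends only on $M$ and the experiment. Unrolling the recursion and using (\ref{eq:pair}), we find
\begin{equation*}
 \int\bar y\,u_l^T\zeta_l\,d\nu_l=\sum_{k>l}\ \sum_{a_{l+1},\ldots,a_k}\bar f(a_{l+1}\cdots a_k)\,u_k^TE_{k,a_k}\cdots E_{l+1,a_{l+1}}u_l .
\end{equation*}
Hence $2\bar W=\sum_{l=0}^{K_0}\int(|\xi_l|^2-|\zeta_l|^2)\,d\nu_l$. The projections at step $k$ are mutually orthogonal, so $\int|\zeta_{k-1}|^2d\nu_{k-1}=\sum_i\int|E_{k,i}\xi_k|^2d\nu_{k,i}$. Dropping the nonnegative term with $\xi_0$, we obtain
\begin{align*}
 2\bar W&\ge\sum_{k=1}^{K_0}\sum_i\int|E_{k,i}\xi_k|^2\,d(\nu_k-\nu_{k,i})\\
 &\ge-C_0\sum_{k,i}\|\nu_k-\nu_{k,i}\|_1\ge-C_0m\Big(2K_0\sum_{k=1}^{K_0}I_k\Big)^{1/2}.
\end{align*}
The last step uses the inequalities of Pinsker and Cauchy-Schwarz. So every block of $K_0$ steps contributes at least $c_0=2\bar W^2/(C_0^2m^2K_0)>0$ to (\ref{eq:balance}). Thus $F_K(g,h)\ge Tc_0\lfloor K/K_0\rfloor$, which proves (ii).

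\subsubsection*{Sharpness}

Rescale time so that $h=\pi/2$, and take the system $g_\kappa$. By Proposition~\ref{prop:ratchet}, $f(\emptyset)=1$ and $f(ab)\to-H_{ba}$ for all positions $a,b$ as $\kappa\to\infty$. Let $1\le k\le K-1$. By (\ref{eq:pair}), given $a_k$, the variables $y(x_{k-1})$ and $y(\phi_{k+1,b}(x_k))$ are jointly Gaussian with correlation $f(a_kb)$. A union bound shows that
\begin{equation*}
 \mathrm{sign}\,y(\phi_{k+1,b}(x_k))=-H_{ba_k}\,\mathrm{sign}\,y(x_{k-1})\ne0\qquad\text{for all }b,
\end{equation*}
except on an event of probability at most $\epsilon_\kappa$. Here $\epsilon_\kappa$ depends only on $\kappa$ and $m$, and tends to zero as $\kappa\to\infty$.

Outside this event, $a_k$ is the smallest $b$ for which the left side agrees with its value at $b=m$. This rule uses only $x_k$. By Fano's inequality, $I_k\ge(1-\delta)\ln m$ once $\kappa$ is large, uniformly in $k$, $K$, and the model. Summing in (\ref{eq:balance}) gives $F_K(g_\kappa,h)\ge(1-\delta)(K-1)T\ln m$. \qed

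\end{document}
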